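# The Optimal Regret–Instability Trade-off for Index Policies in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

For a bandit with $K$ arms and $T$ rounds, let $\mathcal R$ be the worst-case regret and $\mathcal S$ the worst-case standard deviation of a terminal pull count. Wang, Ye and Zhong (2026) proved $\mathcal R\mathcal S=\Omega(T^{3/2})$ under a mild regret condition, and gave an index policy with $\mathcal R\mathcal S=O(T^{3/2}\log K)$. We determine how far their approach can go. Among policies in which each arm's index depends only on its own observations, the optimal product is $\Theta(T^{3/2}\sqrt{\log K})$. The lower bound holds at finite horizons and allows randomized, arm-specific and horizon-dependent indices. It uses one structural property: changing the rewards of some arms moves all other pull counts in the same direction. The matching upper bound is attained by an index stabilized at two scales. More generally, if every group of at most $m$ arms must have a stable total count, the optimal product is $\Theta(T^{3/2}\sqrt{\log(2m)\log K})$. Unrestricted policies have optimal product $\Theta(T^{3/2}\log(2m))$ at long horizons, so local indices lose an unbounded factor.

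## 1 Introduction

A bandit algorithm decides both how much reward is earned and who receives the traffic. Regret measures the first outcome. When the arms are treatments or sellers, it also matters whether a second run would allocate the pulls in much the same way.

Concentration of pull counts is a classical route to inference from adaptive data (Lai and Wei, 1982), and it has been established for UCB (Kalvit and Zeevi, 2021; Khamaru and Zhang, 2024). Chen and Lu (2026) showed that it has a price: regret times instability is asymptotically at least of order $T^{3/2}$. They left the dependence on $K$ open. Wang, Ye and Zhong (2026) proved a finite-time lower bound of the same order and introduced SLE-UCB, whose product is $O(T^{3/2}\log K)$.

The analysis of SLE-UCB rests on an offline representation. Each potential pull receives a value computed from that arm's earlier rewards, and the algorithm takes the $T$ largest values. This is possible because the index is *local*: it uses only the arm's own data and stays fixed while the arm waits. Fixed-horizon UCB and MOSS are also local. Gore and Kalyanakrishnan (2026) showed that local indices with no access to time cannot have optimal regret. Once the horizon is known, however, locality is compatible with minimax regret (Audibert and Bubeck, 2009).

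Two questions follow: (i) how much of the factor $\log K$ can a better local index remove, and (ii) does locality itself cost anything in stability?

**Contributions.** We answer both questions up to constant factors.

- **A lower bound that grows with $K$.** Under the regret condition of Wang et al., every local index policy has $\mathcal R\mathcal S=\Omega(T^{3/2}\sqrt{\log K})$. The indices need not be symmetric, monotone or continuous.
- **A matching index.** We improve their upper bound to $O(T^{3/2}\sqrt{\log K})$. The guarantee covers regret levels down to order $\sqrt{KT}\log K$, compared with $\sqrt{KT}\log K\log(KT)$ for SLE-UCB.
- **The cost of locality for every group size.** Both bounds extend to groups of arms, such as all products of one seller. A comparison with unrestricted policies shows that the structural hypothesis cannot be dropped.

The table gives the optimal order of the product divided by $T^{3/2}$.

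| Policy class | Single arms | Groups of at most $m$ arms |
|---|---|---|
| Local index policies (Theorems 1 and 2) | $\sqrt{\log K}$ | $\sqrt{\log(2m)\log K}$ |
| All policies, large $T$ (Proposition 3) | $1$ | $\log(2m)$ |

**Organization.** Section 2 gives the model and Section 3 states the results. Sections 4–6 analyze the new index. Section 7 proves the lower bounds, Section 8 analyzes a nonlocal policy, and Section 9 concludes.

## 2 Model and performance metrics

**Multi-armed bandits.** Fix $2\le K<T$. The $n$-th pull of arm $i$ returns $X_{i,n}$. Rewards are independent, and identically distributed within each arm. An instance is *admissible* if each mean $\mu_i$ lies in $[-M,M]$ and
$$\mathbb E e^{u(X_{i,1}-\mu_i)}\le e^{\sigma^2u^2/2}\qquad\text{for all }u\in\mathbb R .$$
A policy knows $K,T,M,\sigma$ and may use a random seed $\omega$ independent of the rewards. It pulls arm $a_t$ in round $t$. Let $N_i(t)$ count the pulls of arm $i$ through round $t$, and put $N_i=N_i(T)$ and $\mu^\star=\max_i\mu_i$. For any vector $x$ and set of arms $A$, write $x_A=\sum_{i\in A}x_i$.

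**Definition 1 (Regret and instability).** For $1\le m\le K$, let
$$\mathcal R=\sup\sum_i(\mu^\star-\mu_i)\,\mathbb EN_i,\qquad \mathcal S_m=\sup\max_{|A|\le m}\operatorname{sd}(N_A),$$
where the suprema are over admissible instances. The instability studied in earlier work is $\mathcal S=\mathcal S_1$.

**Definition 2 (Local index policy).** Each arm has indices $I_i(n)\in[-\infty,\infty]$, $n\ge0$, where $I_i(n)$ is any measurable function of $(i,n,X_{i,1},\dots,X_{i,n},\omega)$. In round $t$ the policy pulls an arm maximizing $I_i(N_i(t-1))$. Ties follow a priority order determined by $\omega$.

**Definition 3 (Solidarity).** Run a policy on two reward arrays with the same seed, and call an arm *unchanged* if its reward sequence is the same in both. The policy satisfies *solidarity* if it never happens that one unchanged arm gains terminal pulls while another loses them.

The name is borrowed from fair allocation; compare population monotonicity in apportionment (Balinski and Young, 1982). Wang et al. use this property of SLE-UCB to prove their upper bound. We will use it to prove a lower bound.

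**Lemma 1.** *Every local index policy satisfies solidarity.*

*Proof.* Fix unchanged arms $i,j$, and delete all other arms from the action sequence. Each remaining entry is decided by comparing the current indices of $i$ and $j$. In both runs, the remaining word is therefore a prefix of one infinite word, determined by the seed and the two reward sequences. Any two such prefixes are nested. ∎

Throughout, $L=\log(2K)$ and $\ell=\log(2m)$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\|\cdot\|_k$ is the $L^k$ norm of a random variable.

## 3 Fundamental limit and a two-scale stabilized index

### 3.1 Lower bound for local indices

**Theorem 1 (Lower bound under solidarity).** *Let $1\le m\le K<T$ and $K\ge2$. Every policy that satisfies solidarity and has $\mathcal R\le MT/8$ obeys*
$$\mathcal R\,\mathcal S_m\ \ge\ c\,\sigma T^{3/2}\sqrt{\log(2m)\log(2K)} .$$
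*In particular, this holds for every local index policy with $\mathcal R\le MT/8$.*

The proof is in Section 7 and uses only Gaussian rewards.

The intuition for $m=1$ is as follows. Put $r=\mathcal R/T$. To keep a large crowd of inferior arms from consuming the budget, an index must cut their pulls by a constant factor whenever their means fall by about $r/\log K$. A crowd holding only $T/\log K$ pulls then reacts to its mean as strongly as a leading arm does. Yet the crowd's mean is estimated $\sqrt{\log K}$ times less accurately, and solidarity passes this error on to the leading arms.

### 3.2 The two-scale stabilized index

Fix $m$ and a tuning parameter $r>0$. Set
$$\gamma=\frac{rT}{K},\qquad \lambda=\frac rL,\qquad \kappa=\frac r\ell .$$
For real $z>0$, define a stabilizer and a smoothed mean by
$$\psi(z)=\frac\gamma z+\lambda\log\frac Tz+\kappa\log\frac{T+T/m}{z+T/m},
\qquad
\hat\mu_i(z)=\frac2{z^2}\int_0^z(z-t)X_{i,\lceil t\rceil}\,dt .$$
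The smoothed mean is a weighted average of the first $\lceil z\rceil$ rewards of arm $i$.

**Algorithm 1 (Two-scale stabilized index).**

1. Draw independent $U_1,\dots,U_K$, uniform on $(0,1)$.
2. Set $I_i(0)=\infty$, and $I_i(n)=\hat\mu_i(n-U_i)+\psi(n-U_i)$ for $n\ge1$.
3. In each round pull an arm with the largest current index, breaking ties by label.

The middle term of $\psi$ is the logarithmic stabilizer of Wang et al. The last term is the source of the improvement. It stiffens heavily pulled arms, so that they absorb less of the other arms' noise. The smoothing and the offsets $U_i$ let us work with continuous pull counts.

### 3.3 Achievability and the Pareto frontier

**Theorem 2 (Guarantees for Algorithm 1).** *If $r\ge17\sigma L\sqrt{K/T}$, then*
$$\mathcal R\le\min\{2MT,\ 4rT+4MK\},\qquad 
\mathcal S_m\le \frac{C\sigma\sqrt{T\ell L}}{r}+\sqrt K .$$
*Consequently, uniformly in $r$,*
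$$\mathcal R\,\mathcal S_m\le C\sigma T^{3/2}\sqrt{\log(2m)\log(2K)}+CMT\sqrt K .$$

*Proof.* Sections 5 and 6 prove the first two bounds. For the product, multiply $\sqrt K$ by $2MT$ and the other instability term by $4rT+4MK$. The condition on $r$ gives $K\sigma\sqrt{T\ell L}/r\le T\sqrt K$. ∎

Now fix $M,\sigma$ and a regret budget $\rho$ with
$$\max\{136\sigma L\sqrt{KT},\,8MK\}\le\rho\le MT/8 .$$
Theorem 1, together with Theorem 2 for $r=\rho/(8T)$, identifies the frontier:
$$\inf\{\mathcal S_m:\ \text{local index policies with }\mathcal R\le\rho\}
=\Theta\!\left(\frac{T^{3/2}\sqrt{\log(2m)\log K}}{\rho}\right).$$

The next result is the benchmark against which locality should be measured.

**Proposition 3 (Unrestricted policies).**

*(i) Every policy with $\mathcal R\le MT/8$ has $\mathcal R\mathcal S_m\ge c\sigma T^{3/2}\log(2m)$.*

*(ii) Fix $K,m,M,\sigma$ and $0<r\le\min\{\sigma,M/24\}$. For all sufficiently large $T$, some policy has $\mathcal R\le3rT$ and $\mathcal S_m\le C\sigma\sqrt T\log(2m)/r$.*

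Part (i) is proved in Section 7.1 and part (ii) in Section 8. Thus locality costs a factor of order $\sqrt{\log K/\log(2m)}$ at long horizons. Once $m$ is a fixed positive power of $K$, no policy avoids the full factor $\log K$.

## 4 Smoothing and concentration

In Sections 4–6, fix an admissible instance and assume the condition of Theorem 2. Define
$$W_i(t)=\int_0^t(X_{i,\lceil u\rceil}-\mu_i)\,du,\qquad 
\varepsilon_i(z)=\hat\mu_i(z)-\mu_i=\frac2{z^2}\int_0^zW_i(t)\,dt .$$
Let $D_i$ be the least $y\ge0$ such that $|W_i(t)|\le\gamma/12+yt$ for all $t\ge0$. Put
$$D=\max_iD_i,\qquad \mathcal G_i=\{D_i\le\lambda/12\},\qquad \mathcal G=\bigcap_i\mathcal G_i .$$

**Lemma 2 (Smoothed means).**

*(a) $\mathbb ED\le r/24$ and $\mathbb P(\mathcal G^c)\le144\sigma^2L/(r^2T)$.*

*(b) For all $z>0$, $|\varepsilon_i(z)|\le\gamma/(6z)+D_i$. On $\mathcal G_i$, also $|\varepsilon_i'(z)|\le|\psi'(z)|/2$.*

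*(c) For each $z>0$, $\|\varepsilon_i(z)\|_4\le C\sigma/\sqrt z$.*

*Proof.* (a) Apply the maximal inequality to the nonnegative supermartingales $\exp(\pm uW_i(n)-n\sigma^2u^2/2)$ with $u=2y/\sigma^2$. Since $W_i$ is linear between integers,
$$\mathbb P(D>y)\le2K\exp\!\big(-\gamma y/(6\sigma^2)\big).$$
Put $\eta=\gamma\lambda/\sigma^2=r^2T/(\sigma^2KL)\ge289L$. Integrating the tail gives $\mathbb ED\le6\lambda(1+L)/\eta\le r/24$. Since $2K^2\le e^{2L}\le e^{\eta/144}$,
$$\mathbb P(\mathcal G^c)\le2Ke^{-\eta/72}\le \frac{e^{-\eta/144}}K\le\frac{144}{K\eta}=\frac{144\sigma^2L}{r^2T}.$$

(b) The first bound follows by integrating the bound on $|W_i|$. On $\mathcal G_i$,
$$|\varepsilon_i'(z)|=\Big|\frac{2W_i(z)}{z^2}-\frac4{z^3}\int_0^zW_i\Big|\le\frac{\gamma}{2z^2}+\frac{\lambda}{3z}\le\frac{|\psi'(z)|}2 .$$

(c) The squared weights in $\hat\mu_i(z)$ sum to at most $\int_0^z4(z-t)^2z^{-4}dt=4/(3z)$. Hence $\varepsilon_i(z)$ is sub-Gaussian with variance proxy $4\sigma^2/(3z)$. ∎

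## 5 Regret Analysis

For $0<z\le T$, every term of $\psi(z)$ is nonnegative, and the last is at most $\kappa\log(m+1)\le r$. By Lemma 2(b), an optimal arm always has index at least $\mu^\star-D$.

For an arm with $N_i\ge2$, put $z_i=N_i-1-U_i$. Comparing indices at its last pull gives
$$\mu^\star-\mu_i\le\frac{7\gamma}{6z_i}+\lambda\log\frac T{z_i}+r+2D .$$
Put $z_i=0$ for the other arms. Since $\sum_iz_i\le T$, the entropy bound on $K+1$ points gives $\sum_iz_i\log(T/z_i)\le T\log(K+1)\le TL$. Also $N_i-z_i\le2$, and every gap is at most $2M$. Therefore
$$\sum_i(\mu^\star-\mu_i)N_i\le\tfrac76rT+rT+rT+2DT+4MK .$$
By Lemma 2(a), the expectation is at most $4rT+4MK$. The bound $2MT$ holds for every policy. ∎

## 6 Instability Analysis

Fix $A$ with $|A|\le m$. We first study how many pulls each arm would demand at a deterministic index level. These demands are independent. We then move the level until total demand equals the budget, and finally round.

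Write $w(z)=1/|\psi'(z)|$, so that
$$\frac1{w(z)}=\frac{\gamma}{z^2}+\frac\lambda z+\frac{\kappa}{z+T/m}.$$
The function $w$ is increasing and satisfies
$$w(2z)\le4w(z),\qquad w(z)\le \frac z\lambda,\qquad w(z)\le\frac{z+T/m}{\kappa}. \tag{1}$$

### 6.1 Demand at a fixed level

Let $F_i=\mu_i+\psi+\varepsilon_i\mathbf 1_{\mathcal G_i}$. By Lemma 2(b), $F_i$ is a decreasing $C^1$ bijection from $(0,\infty)$ to $\mathbb R$, and its inverse $\zeta_i$ satisfies
$$\tfrac23\,w(\zeta_i(x))\le-\zeta_i'(x)\le2\,w(\zeta_i(x)). \tag{2}$$
The random functions $\zeta_1,\dots,\zeta_K$ are independent.

**Lemma 3 (Fluctuation of one demand).** *Fix $x$ and let $n=\psi^{-1}(x-\mu_i)$. Then $n/2\le\zeta_i(x)\le2n$, and*
$$\|\zeta_i(x)-\mathbb E\zeta_i(x)\|_4^2\le C\sigma^2w(n)/\lambda .$$

*Proof.* Both $\psi(n/2)-\psi(n)$ and $\psi(n)-\psi(2n)$ are at least $\gamma/(2n)+\lambda\log2$. On $[n/2,2n]$ we have $|\varepsilon_i|\mathbf 1_{\mathcal G_i}\le\gamma/(3n)+\lambda/12$. Hence $F_i(2n)<x<F_i(n/2)$, which is the first claim.

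On the same interval, $|F_i'|\ge1/(8w(n))$. Since $|F_i(n)-x|\le|\varepsilon_i(n)|$, we obtain $|\zeta_i(x)-n|\le8w(n)|\varepsilon_i(n)|$. Now use Lemma 2(c) and $w(n)/n\le1/\lambda$. ∎

By the first claim and dominated convergence, $\mathbb E\zeta_{[K]}(x)$ decreases continuously from $\infty$ to $0$. Choose the deterministic level $x_0$ at which it equals $T-K$, and set
$$n_i=\psi^{-1}(x_0-\mu_i),\qquad V=\sum_iw(n_i),\qquad Z=\zeta_{[K]}(x_0)-(T-K).$$
Lemma 3 gives $\sum_in_i\le2T$, so (1) gives
$$\sum_{i\in A}w(n_i)\le3T/\kappa. \tag{3}$$
Independent centered variables satisfy $\|\sum_i Y_i\|_4^2\le\sqrt3\sum_i\|Y_i\|_4^2$. Hence
$$\|Z\|_4^2\le\frac{C\sigma^2V}{\lambda},\qquad 
\operatorname{sd}(\zeta_A(x_0))\le C\sigma\sqrt{\frac{T}{\kappa\lambda}} . \tag{4}$$

### 6.2 Clearing the budget

Let $\xi$ be the random level with $\zeta_{[K]}(\xi)=T-K$, and put $\Lambda=|\zeta_A(\xi)-\zeta_A(x_0)|$. All demands move in the same direction, so $\Lambda\le|Z|$.

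By (1) and (2), $|(\log\zeta_i)'|\le2/\lambda$. Thus $n_i/16\le\zeta_i(x)\le16n_i$ whenever $|x-x_0|\le\lambda$. On that interval, (1)–(3) give
$$|\zeta_{[K]}'|\ge cV,\qquad |\zeta_A'|\le CT/\kappa .$$

If $|\xi-x_0|\le\lambda$, then $\Lambda\le C|Z|\,T/(\kappa V)$, and we take the geometric mean of this bound and $\Lambda\le|Z|$. Otherwise $|Z|\ge c\lambda V$, so $\Lambda\le|Z|\le CZ^2/(\lambda V)$. In both cases,
$$\Lambda\le C|Z|\sqrt{\frac T{\kappa V}}+\frac{CZ^2}{\lambda V}.$$
When we apply (4), the factor $V$ cancels:
$$\|\Lambda\|_2\le C\sigma\sqrt{\frac T{\kappa\lambda}}+\frac{C\sigma^2}{\lambda^2}\le C\sigma\sqrt{\frac T{\kappa\lambda}} . \tag{5}$$
The last step uses $\sigma^2\kappa/(\lambda^3T)=\sigma^2L^3/(\ell r^2T)\le L/(289K\ell)\le1$.

### 6.3 Rounding and combining the bounds

Let $\tau_i=\lceil\zeta_i(\xi)+U_i\rceil$. Conditional on the rewards, the $\tau_i$ are independent, with means $\zeta_i(\xi)+1$ and variances at most $1/4$. In particular, $\tau_{[K]}$ has conditional mean $T$.

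On $\mathcal G$, the sequence $I_i(0),I_i(1),\dots$ decreases, and exactly $\tau_i$ of its terms exceed $\xi$. The policy makes every pull with index above $\xi$ before any other pull. This is the top-prefix representation of Wang et al. It follows that either $N_i\le\tau_i$ for all $i$ or $N_i\ge\tau_i$ for all $i$, and so $|N_A-\tau_A|\le|T-\tau_{[K]}|$.

On $\mathcal G^c$, both $N_A$ and $\zeta_A(\xi)+|A|$ lie in $[0,T]$. Consequently,
$$\big\|N_A-\zeta_A(\xi)-|A|\big\|_2\le\sqrt K+T\sqrt{\mathbb P(\mathcal G^c)}\le\sqrt K+\frac{12\sigma\sqrt{TL}}r . \tag{6}$$
Combining (4)–(6) and substituting $\kappa\lambda=r^2/(\ell L)$ proves the instability bound in Theorem 2. ∎

## 7 Proof of the lower bounds

Fix a policy with $\mathcal R\le MT/8$. In this section rewards are Gaussian with variance $\sigma^2$, and an instance is identified with its mean vector. Call $p_i(\mu)=\mathbb E_\mu N_i/T$ the *share* of arm $i$.

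We first record the standard minimax bound. Take any $\Delta\in(0,M]$ with $\Delta\ge8\mathcal R/T$. Some arm has share at most $1/K$ at $\mu=0$. Raising its mean to $\Delta$ makes its share at least $7/8$. Pinsker's inequality and the chain rule for relative entropy give $3/8\le\Delta\sqrt{T/K}/(2\sigma)$. Hence
$$\mathcal R\ge\tfrac3{32}\sigma\sqrt{KT}. \tag{7}$$

From now on, put
$$\Delta=\frac{8\mathcal R}T\in(0,M],\qquad s=\frac{\mathcal S_m}{\sigma\sqrt T},\qquad\text{so that}\qquad \Delta s=\frac{8\,\mathcal R\mathcal S_m}{\sigma T^{3/2}} .$$

### 7.1 Three constraints on the shares

**Lemma 4.** *Let $|A|\le m$. The following hold for means in $[-M,M]^K$.*

*(a) The arms with gap at least $\Delta$ have total share at most $1/8$.*

*(b) The map $p$ is continuously differentiable, and in every direction $v$,*
$$|\partial_vp_A|\le s\Big(\sum_iv_i^2p_i\Big)^{1/2}.$$

*(c) Assume solidarity, and let $h>0$ satisfy $4\mathcal S_m^2\le h^3T^2$. If $\mu$ and $\mu'$ agree on $A\cup E$, where $E$ is any set of arms, then*
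$$p_A(\mu')\le p_A(\mu)-h\quad\Longrightarrow\quad p_E(\mu')\le p_E(\mu)+h .$$

*Proof.* Part (a) is the regret bound.

For (b), differentiate the Gaussian likelihood of the history under the integral, which is valid because $N_A$ is bounded. This gives
$$T\,\partial_vp_A=\operatorname{Cov}\Big(N_A,\ \sigma^{-2}\sum_{t=1}^Tv_{a_t}\big(X_{a_t,N_{a_t}(t)}-\mu_{a_t}\big)\Big).$$
The second argument is a sum of martingale differences, with variance $T\sigma^{-2}\sum_iv_i^2p_i$. Apply Cauchy–Schwarz.

For (c), couple the two runs through the same seed and the same centered noise. The difference $N_A-N_A'$ has mean at least $hT$ and standard deviation at most $2\mathcal S_m$. By Chebyshev's inequality, it is positive with probability at least $1-h$. On that event an unchanged arm has lost pulls, so solidarity gives $N_E'\le N_E$. Off that event, $N_E'-N_E\le T$. ∎

Part (b) is a sequential Cramér–Rao inequality (cf. Wolfowitz, 1947). It is the differential form of the comparison of nearby instances in Chen and Lu (2026).

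*Proof of Proposition 3(i).* Move one mean from $-\Delta$ to $\Delta$, keeping the others at $0$. Parts (a) and (b) give $2\Delta s\ge3/4$. This shows $s>0$ and settles $m<16$.

For $m\ge16$, put $J=\lfloor\log_4m\rfloor-1$. Create $K$ slots. For $0\le j\le J$, level $j$ consists of $4^j$ slots with mean $-j\Delta/J$. The remaining slots have mean $-\Delta$. Assign arms to slots uniformly at random, and let $P_j$ be the expected share of level $j$. By symmetry, each slot of that level has expected share $4^{-j}P_j$. By (a), $\sum_{j<J}P_j\ge7/8$.

Fix a parity. For every $j<J$ of that parity, exchange the occupants of level $j$ with those of $4^j$ fixed slots of level $j+1$. The new assignment is still uniform, and no mean moves by more than $\Delta/J$. At most $m$ arms move down. Applying (b) to this group and averaging gives
$$\sum_{j<J\text{ of that parity}}(P_j-P_{j+1}/4)\le \Delta s/J .$$
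Adding the two parities yields $2\Delta s/J\ge7/8-1/4$. ∎

This bound is a bandit counterpart of the $(\ell_\infty,\ell_1)$ lower bound for soft-max functions of Epasto et al. (2020, Theorem 4.4).

### 7.2 A ladder of instances

We now prove Theorem 1. Proposition 3(i) covers $K<2048$, so assume $K\ge2048$. Set
$$Q=\lfloor\log_{32}(K/2)\rfloor,\quad J=\min\{1+\lfloor\log_4m\rfloor,\lfloor Q/2\rfloor\},\quad n=\lfloor Q/J\rfloor,\quad h=\frac1{24n}.$$
Then $n\ge2$, $h\le1/48$, $J\ge c\ell$, and $cL\le Jn\le Q$. A reader interested only in $m=1$ may take $J=1$ throughout.

If $4\mathcal S_m^2>h^3T^2$, then (7) gives
$$\mathcal R\mathcal S_m\ge c\sigma T^{3/2}\sqrt{K/L^3}\ge c\sigma T^{3/2}L,$$
which suffices. We may therefore assume that Lemma 4(c) applies with this $h$.

Split the arms into three parts: a set $A_J$ of $4^{J-1}\le m$ *anchors*, one *filler* $f$, and the remaining *crowd* $\Gamma$. Note that $|\Gamma|\ge K/2\ge32^{Jn}$.

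For nonempty $A\subseteq A_J$, $B\subseteq\Gamma$ and $u,\theta\in[-\Delta,\Delta]$, define
$$\mu(A,u,B,\theta)_i=\begin{cases}0,&i\in A,\\ u,&i=f,\\ \theta,&i\in B,\\ -\Delta,&\text{otherwise.}\end{cases}$$
We omit $B$ and $\theta$ when $B$ is empty. By Lemma 4(a), the share of $A$ in $\mu(A,u)$ is at least $7/8$ at $u=-\Delta$ and at most $1/8$ at $u=\Delta$. By continuity, it takes every value in between.

Choose $A_J\supset\dots\supset A_1$ as follows. Given $A_j$ with $j\ge2$, take an instance $\beta_j=\mu(A_j,u)$ in which $A_j$ has share $3/4$. Let $A_{j-1}$ be a quarter of $A_j$ with the smallest total share in $\beta_j$. That share is at most $3/16$.

A *rung* is a pair $(j,k)$ with $1\le j\le J$ and $0\le k\le2n$. Rungs are ordered lexicographically. Put
$$y_k=\tfrac12-3hk\in[\tfrac14,\tfrac12].$$
An instance $\mu(A_j,u,B,\theta)$ has *reached* rung $(j,k)$ if $p_{A_j}\le y_k+h$. It is *on* that rung if $|p_{A_j}-y_k|\le h$.

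**Lemma 5 (Ladder comparison).** *Suppose $\mu$ is on a rung and $\mu'$ has reached a strictly later rung. If they agree on $E$, then $p_E(\mu')\le p_E(\mu)+h$.*

*Proof.* Let the rungs be $(j,k)<(j',k')$. Both instances have mean $0$ on $A_j$, and $p_{A_j}(\mu)\ge y_k-h$. By Lemma 4(c), it suffices to show that $p_{A_j}(\mu')\le y_k-2h$.

If $j'=j$, this follows from $y_{k'}\le y_k-3h$. If $j'>j$, then $p_{A_{j'}}(\mu')\le1/2+h\le p_{A_{j'}}(\beta_{j'})-h$. Lemma 4(c), applied to $\beta_{j'}$ and $\mu'$, gives
$$p_{A_j}(\mu')\le p_{A_j}(\beta_{j'})+h\le\tfrac3{16}+h\le\tfrac14-2h\le y_k-2h. \qquad∎$$

**Lemma 6 (Quiet rungs).** *At least half of the $Jn$ rungs with odd $k$ are* quiet, *in the following sense. Whenever $\mu$ and $\mu'$ are both on the rung, and all arms of a set $E\subseteq\Gamma$ have mean $-\Delta$ in both,*
$$p_E(\mu)-p_E(\mu')\le10h .$$

*Proof.* Fix $j$. For each $k$, choose $b_k=\mu(A_j,u_k)$ with $p_{A_j}(b_k)=y_k$. For odd $k$, put
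$$d_k=\sum_{i\in\Gamma}\big(p_i(b_{k-1})-p_i(b_{k+1})\big)_+ .$$
Apply Lemma 5 to the set of crowd arms whose shares increase from $b_{k-1}$ to $b_{k+1}$. This gives
$$d_k\le p_\Gamma(b_{k-1})-p_\Gamma(b_{k+1})+h .$$
The sum over the $n$ odd values of $k$ telescopes to at most $1/8+nh=4nh$. Hence $d_k\le8h$ for at least half of them. For such $k$, two more applications of Lemma 5 give
$$p_E(\mu)\le p_E(b_{k-1})+h\le p_E(b_{k+1})+9h\le p_E(\mu')+10h. \qquad∎$$

### 7.3 Climbing the ladder

At each quiet rung we shrink a set of crowd arms and raise its mean, while keeping its share of order $h$. By Lemma 4(b), this small share permits a step of order $\sqrt h/s$ rather than $h/s$. Put
$$\delta=\frac{\sqrt h}{4s}.$$

**Lemma 7 (One step).** *Suppose an instance with crowd parameters $(B,\theta)$ is on some rung and has $p_B\le16h$, where $|B|$ is a positive multiple of $16$. Let $(j,k)$ be a strictly later quiet rung. Then $\theta+\delta<\Delta$. Moreover, there are $u$ and $B'\subset B$ with $|B'|=|B|/16$ such that $\mu(A_j,u,B',\theta+\delta)$ is on rung $(j,k)$ and has $p_{B'}\le16h$.*

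*Proof.* **Shrinking the set.** Choose $B'$ of the stated size with share at most $h$ in the given instance. By Lemma 5, every instance $\mu(A_j,u,B',\theta)$ with $p_{A_j}\le y_k$ has $p_{B'}\le2h$.

**Tuning the filler.** Consider $\mu(A_j,u,B',\theta)$ as $u$ varies. At $u=\Delta$, we have $p_{A_j}\le1/8<y_k$. At $u=-\Delta$, the arms outside $A_j\cup B'$ have total share at most $1/8$. If $p_{A_j}\le y_k$ held there, all shares would sum to at most $1/2+2h+1/8<1$. So $p_{A_j}>y_k$ at $u=-\Delta$. By continuity, some $u$ gives $p_{A_j}=y_k$, and then $p_{B'}\le2h$. Fix this $u$.

**Raising the mean.** Increase the common mean of $B'$ continuously from $\theta$ to $\min\{\theta+\delta,\Delta\}$. Consider any initial part of this path on which $p_{B'}\le16h$. By Lemma 4(b), each of $p_{A_j}$, $p_{A_J}$ and $p_f$ changes there by at most $4s\sqrt h\,\delta=h$. The instance therefore stays on rung $(j,k)$. Since the rung is quiet, $p_{\Gamma\setminus B'}$ falls by at most $10h$. Shares sum to one, so
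$$p_{B'}\le2h+h+h+10h=14h .$$
By continuity, $p_{B'}$ never reaches $16h$, and these bounds hold along the whole path.

Finally, $p_{A_j}\ge1/4-h>1/8$ along the path. By Lemma 4(a), the mean of $B'$ cannot have reached $\Delta$. Hence $\theta+\delta<\Delta$. ∎

*Proof of Theorem 1.* Start from an instance $\mu(A_1,u)$ on rung $(1,0)$. The crowd has share at most $1/8$ and contains $n$ disjoint sets of size $16^{Jn}$. One of them, $B$, has share at most $1/(8n)=3h$. View the instance as $\mu(A_1,u,B,-\Delta)$.

Apply Lemma 7 successively at the quiet rungs with odd $k$. There are between $Jn/2$ and $Jn$ of them, so the set is large enough for every step. Its mean starts at $-\Delta$, rises by $\delta$ at each step, and stays below $\Delta$. Thus $Jn\delta/2<2\Delta$, and
$$\frac{8\,\mathcal R\mathcal S_m}{\sigma T^{3/2}}=\Delta s>\frac{Jn\sqrt h}{16}=\frac{\sqrt{J\cdot Jn}}{16\sqrt{24}}\ge c\sqrt{\ell L}. \qquad∎$$

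## 8 Proof of the unrestricted upper bound

We prove Proposition 3(ii) with a perturbed-leader rule (Kalai and Vempala, 2005; for bandits, see Abernethy, Lee and Tewari, 2015). It is not local, because the scores of waiting arms are redrawn in every round.

Put $q=4+\log m$ and $\epsilon=r/(2M)$. Let $\bar\mu_i(t)$ be the total reward of arm $i$ through round $t$, divided by $N_i(t)+1$. In round $t+1$, pull a uniformly random arm with probability $\epsilon$. Otherwise pull the maximizer of $\bar\mu_i(t)-r\chi_i^{1/q}$, where the $\chi_i$ are fresh independent standard exponentials.

**The choice probabilities.** For $u\in\mathbb R^K$ and $x\in\mathbb R$, write
$$y_i=(u_i-x)_+,\qquad H=\sum_iy_i^q,\qquad g_i=qy_i^{q-1}.$$
Arm $i$ maximizes $u_i-\chi_i^{1/q}$ with probability $\phi_i(u)=\int g_ie^{-H}dx$. Since $q\ge4$ and $H\ge\max_iy_i^q$, differentiation under the integral shows that $\phi$ has bounded first and second derivatives. Moreover,
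$$\partial_j\phi_A=\int\big(\mathbf 1_{j\in A}\,q(q-1)y_j^{q-2}-g_Ag_j\big)e^{-H}dx .$$
Cauchy–Schwarz with respect to $g_je^{-H}dx$ gives
$$\sum_j\frac{(\partial_j\phi_A)^2}{\phi_j}\le2\int\Big(q^3\sum_{j\in A}y_j^{q-3}+g_A^2\,g_{[K]}\Big)e^{-H}dx .$$

Let $|A|\le m$. For $k\in\{1,3\}$, Hölder's inequality gives $\sum_{j\in A}y_j^{q-k}\le m^{k/q}H^{1-k/q}\le e^kH^{1-k/q}$. Also $-dH/dx=g_{[K]}\ge qH^{1-1/q}$. Changing the variable of integration to $H$, we bound the last display by
$$Cq^2\int_0^\infty\big(H^{-2/q}+H^{2-2/q}\big)e^{-H}dH\le C\ell^2 .$$
The policy samples from $\pi(\bar\mu(t))$, where $\pi_i(u)=(1-\epsilon)\phi_i(u/r)+\epsilon/K$. Hence
$$\sum_j(\partial_j\pi_A)^2/\pi_j\le C\ell^2/r^2. \tag{8}$$

**Estimation error.** Below, $O(\cdot)$ may depend on $K,m,M,\sigma,r$ and the moment order, but not on the instance or the time. We write $\pi_j$ and $\partial_j\pi_A$ for the values at $\mu$.

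Let $Y_j(t)=\sum_{n\le N_j(t)}(X_{j,n}-\mu_j)$. These are orthogonal martingales, with $\mathbb EY_j(t)^2\le\sigma^2\mathbb EN_j(t)$ and $\|Y_j(t)\|_k=O(\sqrt t)$ for every fixed $k$. The count $N_j(t)$ dominates a binomial variable with parameters $(t,\epsilon/K)$, so $\|1/(N_j(t)+1)\|_k=O(1/t)$. The identity
$$\bar\mu_j(t)-\mu_j=\frac{Y_j(t)-\mu_j}{N_j(t)+1}$$
now gives $\|\bar\mu_j(t)-\mu_j\|_k=O(t^{-1/2})$.

The count $N_j(t)$ differs from $\sum_{t'<t}\pi_j(\bar\mu(t'))$ by a martingale with bounded increments. Since $\pi$ is Lipschitz,
$$\|N_j(t)-t\pi_j\|_k=O(\sqrt t). \tag{9}$$
Substituting (9) into the identity above and applying Taylor's theorem,
$$\Big\|\pi_A(\bar\mu(t))-\pi_A-\sum_j\frac{\partial_j\pi_A}{t\pi_j}Y_j(t)\Big\|_2=O(1/t).$$
By orthogonality, (8) and (9), the sum over $j$ has $L^2$ norm at most $C\sigma\ell/(r\sqrt t)+O(1/t)$.

**Combining the bounds.** Sum over $t$, and add the martingale part of $N_A$, whose variance is at most $T/4$. This gives
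$$\mathcal S_m\le\tfrac12\sqrt T+C\sigma\ell\sqrt T/r+O(\log T).$$

At the true means, the perturbed leader has gap at most $r\chi_{i^\star}^{1/q}$, where $i^\star$ is an optimal arm. This has expectation at most $r$. Uniform exploration adds at most $2M\epsilon=r$ per round. By (9), $\mathcal R\le2rT+O(\sqrt T)$. Since $r\le\sigma$, both claims follow for large $T$. ∎

## 9 Conclusion

For local index policies, the factor $\log K$ of Wang, Ye and Zhong can be reduced to $\sqrt{\log K}$ and no further. The obstruction is solidarity, a property on which their variance analysis relies. A policy with an asymptotically smaller product must sometimes respond to the rewards of some arms by giving one unchanged arm more pulls and another fewer.

We have not determined the frontier for local indices at regret levels between $\sqrt{KT}$ and $\sqrt{KT}\log K$. Theorem 1 also does not cover indices that use the current round number, such as UCB-f of Chen and Lu.

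## References

- Abernethy, J., Lee, C. and Tewari, A. (2015). Fighting bandits with a new kind of smoothness. *NeurIPS*.
- Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Balinski, M. and Young, H. P. (1982). *Fair Representation*. Yale University Press.
- Chen, Y. and Lu, J. (2026). Bandit allocational instability. arXiv:2602.07472.
- Epasto, A., Mahdian, M., Mirrokni, V. and Zampetakis, M. (2020). Optimal approximation–smoothness tradeoffs for soft-max functions. arXiv:2010.11450.
- Gore, A. and Kalyanakrishnan, S. (2026). Local indices are not enough: Synchrony and global information in bandit algorithms. arXiv:2611.33056.
- Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. *Journal of Computer and System Sciences* 71.
- Kalvit, A. and Zeevi, A. (2021). A closer look at the worst-case behavior of multi-armed bandit algorithms. *NeurIPS*.
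- Khamaru, K. and Zhang, C.-H. (2024). Inference with the upper confidence bound algorithm. arXiv:2408.04595.
- Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics* 10.
- Wang, K., Ye, Y. and Zhong, H. (2026). Toward the optimal regret–instability trade-off in multi-armed bandits. arXiv:2608.17841.
- Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. *Annals of Mathematical Statistics* 18.
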